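# How Many Spanning Trees Does a Matching Test for Observability Attacks Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the cost of characterizing observability attacks by bipartite matchings is studied in the topological model of state estimation. Sanjab, Saad, and Başar associate with each spanning tree a bipartite graph of critical sets, in which a failed matching certifies an attack. A single tree can miss attacks. It is shown here that, for fixed $k\ge2$ and with critical sets taken in their fundamental form, the worst-case number of trees needed to expose all attacks on at most $k$ measurements of an $N$-bus system is $\Theta(N^{\lfloor k/2\rfloor})$. The upper bound follows from a counting theorem: the minimal attacks of size at most $k$ have only $O(N^{\lfloor k/2\rfloor})$ footprints, a footprint being the set of measurements that an attack removes or makes critical. It is also shown that $O(\log N)$ bipartite graphs suffice if they may contain virtual measurements that cannot be attacked. Without virtual measurements, $\Omega(N^{\lfloor k/2\rfloor-1})$ graphs can be necessary when false alarms are forbidden. The upper bounds hold for every topology and every observable placement of flow and injection meters. Their constants grow rapidly with $k$.

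## I. Introduction

A state estimator can reconstruct the state of a grid only if enough independent measurements reach it. An *observability attack* removes measurements until this fails. Such attacks also underlie stealthy data injection, since the minimal sets that destroy algebraic observability are the minimal supports of undetectable injections [3].

Sanjab, Saad, and Başar [1] proposed a matching description of these attacks. A spanning tree is built by assigning measurements to lines, and each assigned measurement receives a critical set. An attack is reported when the critical sets cannot be matched to distinct surviving measurements. The outcome depends on the tree, and the solutions in [1] to the sparse attack problems range over all spanning trees. This raises a question that appears not to have been asked: how many trees are actually needed?

### A. Related Works

Topological observability is due to Krumpholz, Clements, and Davis [2]. Minimal attacks are also called critical $k$-tuples, and the search for the sparsest ones is studied in [3], [4]. In matroid terms, they are the cocircuits of a hypergraphic matroid [5], [6], and the bipartite graph of a tree presents a fundamental transversal matroid [7].

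The closest quantitative results concern graph cuts, which correspond to systems with flow measurements only. Karger [8] bounded the number of cuts within a factor $\alpha$ of the minimum by $O(N^{\lfloor2\alpha\rfloor})$. Harris and Srinivasan [9] obtained better bounds for small odd connectivity, and Cong and Xu [10] recently settled the case of strict inequality. For hypergraphic matroids, Cong, Xu, and Zhao [11] extended tree packing, with exponents that grow with the largest hyperedge size.

These bounds are relative to the smallest cut. Without a connectivity assumption, there can be on the order of $N^k$ minimal cuts of size $k$ [12]. The exponent $\lfloor k/2\rfloor$ obtained here for footprints requires neither a connectivity assumption nor a bound on bus degrees.

Our proofs borrow three ideas. Working inside a minimal set with small boundary follows Kawarabayashi and Thorup [13]. Shrinking a hypertree to a tree is due to Lovász [14]. The reduction to $O(kN)$ measurements is the usual sparse certificate [15].

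### B. Contributions

For fixed $k\ge2$, we prove the following.

1. The minimal attacks exposed by a given tree are characterized by their footprints (Theorem 1).
2. There is a random bipartite graph, with virtual measurements and linearly many nodes, that raises no false alarm and exposes each attack of size at most $k$ with probability depending only on $k$ (Theorem 2).
3. Minimal attacks of size at most $k$ have $O(N^{\lfloor k/2\rfloor})$ footprints (Theorem 3). The worst-case number of trees is $\Theta(N^{\lfloor k/2\rfloor})$ (Theorem 4).
4. With virtual measurements, $O(\log N)$ graphs suffice. Without them, $\Omega(N^{\lfloor k/2\rfloor-1})$ can be necessary (Theorem 5).

Section II presents the model, and Section III introduces matching tests. Section IV constructs the random test, which Section V uses to bound the number of tests. Section VI concludes the paper. Table I lists the main notation.

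**Table I. Main notation.**

| Symbol | Meaning |
|---|---|
| $V$, $M$ | the $N$ buses and the $\mu$ measurements |
| $V_e$ | scope of measurement $e$ |
| $M[W]$ | measurements whose scope lies in $W\subseteq V$ |
| $\delta(W)$ | measurements whose scope meets both $W$ and $V\setminus W$ |
| $r$, $\mathrm{cl}$ | redundancy rank and its closure |
| $\rho(W)$ | $r(M[W]\cup\delta(W))$ |
| $\Gamma(J)$ | neighbors of a set $J$ of left nodes |
| $\kappa$ | $\lfloor k/2\rfloor$ |

## II. Observability and Redundancy

### A. Measurement Model

A flow measurement may be assigned to its own line, and an injection measurement to any line at its bus. A measurement set is *observable* if some of its members can be assigned to distinct lines that form a spanning tree [2]. Restricting injections to unmeasured lines changes nothing, since a measured line can use its own meter. We assume that $M$ is observable. A set $X\subseteq M$ is an *attack* if $M\setminus X$ is not observable.

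To express this criterion algebraically, let $A$ have rows
$$a_e=\sum_{uv}\alpha_{e,uv}(\mathbf 1_u-\mathbf 1_v).$$
The sum runs over the lines available to $e$, and the coefficients are algebraically independent. When a minor is expanded, different assignments give different monomials. Hence, rows are independent exactly when they can be assigned to a forest. Observability then means that only constant vectors are annihilated.

The *scope* $V_e$ consists of the two ends of the line for a flow, and of the bus and its neighbors for an injection. The row $a_e$ is a generic member of the space of zero-sum vectors supported on $V_e$.

For the induction, we allow arbitrary scopes. A *system* is an observable family of such rows with $|V_e|\ge2$. Here, generic means that, after rescaling rows, their coordinates in rational bases of these spaces are algebraically independent.

### B. Footprints and Islands

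A *relation* is a vector $\lambda$ with $\lambda^TA=0$. A *circuit* is a minimal support of a nonzero relation. For $Y\subseteq M$, let $r(Y)$ be the dimension of the space of restrictions of relations to $Y$. This is the rank function of the dual matroid, and
$$r(Y)=|Y|+1-\dim\{x: a_ex=0\text{ for all }e\notin Y\}.\tag{1}$$
Thus, $Y$ is an attack if and only if $r(Y)<|Y|$. A minimal attack $X$ has $r(X)=|X|-1$.

The closure $\mathrm{cl}(Y)=\{e:r(Y\cup\{e\})=r(Y)\}$ consists of $Y$ and the measurements that lie in no circuit of $M\setminus Y$. The latter are the measurements that are critical once $Y$ is lost.

**Definition 1.** The *footprint* of a minimal attack $X$ is $\mathrm{cl}(X)$. The *islands* of a closed set $F$ are the connected components of the hypergraph on $V$ formed by the scopes of $M\setminus F$. An island with one bus is *trivial*.

**Definition 2.** A set $W$ of at least two buses is *solid* if the rows of $M[W]$ have rank $|W|-1$, and keep this rank after any one row is deleted.

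A solid set satisfies $|M[W]|\ge|W|$. Moreover, any partition of it into $j\ge2$ parts is crossed by at least $j$ members of $M[W]$. Otherwise, after one deletion, the remaining rows would annihilate a nonconstant vector on $W$ that is constant on each part.

**Lemma 1.** *The following hold in every system.*

(a) *If a relation vanishes on $\delta(W)$, its restriction to $M[W]$ is a relation.*

(b) *The union of the scopes of a circuit is solid.*

(c) *A closed set $F$ with $p$ islands has $r(F)=|F|+1-p$. Each nontrivial island $S$ is solid and is covered by the scopes of circuits contained in $M[S]$.*

*Proof.* Part (a) holds because $M[W]$ and $M[V\setminus W]$ involve disjoint sets of buses. In particular, the scopes of a circuit form a connected hypergraph.

Let $e$ belong to a circuit $C$. The span of the other rows of $C$ contains $a_e$ and does not depend on the parameters of $a_e$. It therefore contains every zero-sum vector on $V_e$. Hence, a vector annihilated by $C$ is constant on each scope of $C$, and so on their union. Deleting one row of a circuit does not change its span. This proves (b).

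If $F$ is closed, then $M\setminus F$ is a union of circuits, each inside one island. The vectors it annihilates are thus exactly those that are constant on islands, and deleting one further row does not change this. Together with (1), this proves (c). ∎

## III. Matching Tests

### A. Critical Sets and Spanning Trees

**Definition 3.** A *matching test* is a bipartite graph whose right nodes are the members of $M$ and possibly some *virtual measurements*. It *flags* $X\subseteq M$ if no matching that avoids $X$ covers all left nodes. It is *sound* if it flags only attacks.

By Hall's theorem, $X$ is flagged if and only if some set $J$ of left nodes satisfies
$$|\Gamma(J)\setminus X|<|J|.\tag{2}$$

Let $B$ be the set of measurements assigned to a spanning tree. For $b\in B$, there is a unique vector $Ax$ that equals $1$ at $b$ and $0$ on the rest of $B$. Its support is the *critical set* $C^b$, the only minimal attack that meets $B$ exactly in $b$.

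The *test of the tree* has one left node for each $b\in B$, adjacent to the members of $C^b$. It is sound. Indeed, these vectors form a basis of the column space of $A$, and a nonzero maximal minor avoiding $X$ yields a matching avoiding $X$.

This fundamental form of a critical set is the one used in the proof of [1, Theorem 6]. Algorithm 1 of [1] may instead list an assigned injection in place of its unassigned backup. The two forms agree when only flows are measured. Our statements about trees refer to the fundamental form, while Theorem 5(b) covers every sound variant.

**Theorem 1.** *Let $X$ be a minimal attack with footprint $F$. The test of a tree with assigned set $B$ flags $X$ if and only if $|F\setminus B|=|X|-1$.*

*Proof.* Every $D\subseteq M\setminus B$ has $r(D)=|D|$. Hence, $|F\setminus B|\le r(F)=|X|-1$ always holds.

Suppose that equality holds, and let $J=F\cap B$. For $b\in J$, the set $(F\setminus B)\cup\{b\}$ is an attack, so it contains $C^b$. Thus, $\Gamma(J)\subseteq F$ and
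$$|\Gamma(J)\setminus X|\le|F|-|X|=|J|-1.$$

Conversely, let $J$ satisfy (2). Write $\Gamma(J)=J\cup D$ with $D\subseteq M\setminus B$, and note that $\Gamma(J)\subseteq\mathrm{cl}(D)$. Inequality (2) gives
$$|X\cap\Gamma(J)|>|D|\ge r(X\cap\Gamma(J)).$$
By minimality, $X\subseteq\Gamma(J)\subseteq\mathrm{cl}(D)$. Since $|D|\le|X|-1=r(X)$, we get $|D|=|X|-1$ and $\mathrm{cl}(D)=F$. In particular, $D\subseteq F\setminus B$. ∎

### B. Examples

**Example 1.** Consider four buses with flow measurements on lines $12,23,34,13,14$. The tree $\{12,23,34\}$ has critical sets $\{12,13,14\}$, $\{23,13,14\}$, and $\{34,14\}$. The attack $\{12,23\}$ isolates bus 2. Yet the three critical sets can be matched to $13$, $14$, and $34$, so this tree misses a sparsest attack.

**Example 2.** As in [12], join two buses by $k$ internally disjoint paths of $n$ lines, and measure every flow once. Choosing one line on each path gives $n^k$ minimal attacks. Listing all of them as critical sets would take $\Omega(N^{k-1})$ trees. However, they all have footprint $M$, and by Theorem 1 every tree flags them all.

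Thus, matching can save many trees, and the saving is governed by the number of footprints. We will count footprints by means of a more flexible test, constructed next.

## IV. Matching Tests with Virtual Measurements

Throughout this section, let
$$s=k-1\ge1,\qquad q=2^{2s(2s+1)},\qquad c=(q(s+1))^{-q}.$$
A closed set $F$ is *light* if $r(F)\le s$. Footprints of minimal attacks of size at most $k$ are light.

The construction repeatedly replaces a solid set by a random tree. A light set needs a favorable choice only when it splits the solid set, and each such step lowers its rank. It therefore needs at most $s$ favorable choices in total.

### A. Coherent Sets

**Definition 4.** A set of buses is *coherent* if it meets at most one nontrivial island of each light set.

Recall that $\rho(Q)$ is the value of $r$ on the measurements whose scopes meet $Q$. It is monotone and subadditive.

**Lemma 2.** *Every set $Q$ of buses can be partitioned into at most $2^{\rho(Q)}$ coherent sets.*

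*Proof.* Suppose that $Q$ meets two nontrivial islands $S,S'$ of a light set. By Lemma 1(c), some circuit in $M[S']$ involves a bus of $Q$. Its relation vanishes on every measurement that meets $S$. Hence, $\rho(Q\cap S)<\rho(Q)$. Likewise, a circuit in $M[S]$ shows that $\rho(Q\setminus S)<\rho(Q)$. Apply induction to both parts. ∎

**Lemma 3.** *Every system with a circuit has a solid set that can be partitioned into at most $q$ coherent sets.*

*Proof.* Let $W$ be an inclusion-minimal solid set with $r(\delta(W))\le2s$. Such a set exists, because $\mathrm{cl}(\emptyset)$ has a nontrivial island and the boundary of that island has rank zero.

*Step 1: each light set $F$ has at most one island $S$ with $\rho(W\cap S)>2s$.*

This is clear if $W$ lies in one island, so assume that it does not. Put $D_S=(\delta(W)\cap M[S])\setminus F$. By Lemma 1(a), the relations vanishing on $F$ decompose as a direct sum over the islands. Therefore,
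$$\sum_S\big(r(F\cup D_S)-r(F)\big)=r(F\cup\delta(W))-r(F)\le2s.$$
At most one summand exceeds $s$. For any other island $S$, the set $Z=W\cap S$ satisfies $\delta(Z)\subseteq F\cup D_S$, so $r(\delta(Z))\le2s$.

Suppose that $M[Z]$ contains a circuit. This circuit avoids $\mathrm{cl}(\delta(Z))$, so it lies in a nontrivial island $W'\subseteq Z$ of that closed set. Then $W'$ is solid, $W'\subsetneq W$, and $\delta(W')\subseteq\mathrm{cl}(\delta(Z))$. This contradicts the minimality of $W$.

Hence, by Lemma 1(a), every relation vanishing on $\delta(Z)$ also vanishes on $M[Z]$. It follows that $\rho(Z)=r(\delta(Z))\le2s$.

*Step 2: the partition.*

Call $S$ *thin* if it is a nontrivial island of some light set and $\rho(W\cap S)\le2s$. Let $U$ be the set of buses of $W$ that lie in thin islands. By Step 1, $W\setminus U$ is coherent.

Choose thin islands $S_1,S_2,\dots$ for as long as possible, so that each $S_i$ contains a bus $u_i\in W$ outside the earlier ones. If at most $2s$ are chosen, then $\rho(U)\le4s^2$. Lemma 2 then partitions $W$ into at most $2^{4s^2}+1\le q$ coherent sets.

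Otherwise, for each $i\le2s+1$, use Lemma 1(c) to choose a relation $\lambda_i$ supported in $M[S_i]$ that is nonzero on a measurement $e_i$ involving $u_i$. Note that $\lambda_j(e_i)=0$ for $j<i$. Since $r(\delta(W))\le2s$, some nontrivial combination $\lambda$ of these relations vanishes on $\delta(W)$.

If $i$ is the largest index used in this combination, then $\lambda(e_i)\ne0$. As $e_i$ meets $W$, it belongs to $M[W]$. By Lemma 1(a), the support of $\lambda$ contains a circuit inside $M[W]$. The union $W^*$ of its scopes is solid and lies in $\bigcup_{i\le2s+1}(W\cap S_i)$. Thus, $\rho(W^*)\le2s(2s+1)$, and Lemma 2 partitions $W^*$ as required. ∎

Fix a solid set $W$ with a partition as in Lemma 3. We consider trees $T$ on $W$ of the following form. One *center* is chosen in each class, and the set $O$ of centers is joined by a tree $T_O$. Every other bus $u$ is attached as a leaf to the center $f(u)$ of its class. The edges of $T$ need not be lines of the network.

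We say that $T$ *fits* a closed set $F$ if:

- (i) every island that meets $W$ meets it in a subtree of $T$;
- (ii) whenever $u\in W\setminus O$ lies in a nontrivial island, $f(u)$ lies in the same island.

Every such tree fits $F$ when $W$ lies in one island.

**Lemma 4.** *There is a random choice of $T$ that fits each light set with probability at least $c$.*

*Proof.* In each class $Q$, select candidate buses one at a time, each raising the value of $\rho$ on the candidates. Stop when this value equals $\rho(Q)$ or exceeds $s$. If $\rho(Q)=0$, select any one bus. There are at most $s+1$ candidates. Choose the centers independently and uniformly among the candidates, and then choose $T_O$ uniformly.

Let $F$ be light. If all candidates of $Q$ are trivial islands, then all measurements meeting them lie in $F$. These measurements have rank at most $s$, and hence rank $\rho(Q)$. Since $F$ is closed, every bus of $Q$ is then a trivial island.

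Consequently, if $Q$ meets a nontrivial island, which is unique by coherence, that island contains a candidate. So (ii) holds with probability at least $(s+1)^{-q}$. Given (ii), condition (i) holds once the centers of each island induce a subtree of $T_O$. At least one of the at most $q^q$ trees on $O$ has this property. ∎

### B. Construction of the Test

**Definition 5.** An *extension* of a system is a matrix $\hat A$ of full column rank, with rows indexed by $M$ and by virtual measurements, that has the following property. Whenever $\hat A\xi$ vanishes on the virtual rows, its restriction to $M$ equals $Ax$ for some $x$.

The nonzero entries of $\hat A$ define a matching test whose left nodes are the columns. The extension *displays* a closed set $F$ if some set $J$ of columns satisfies
$$|\Gamma(J)\cup F|-|J|\le r(F).\tag{3}$$

**Lemma 5.** *Let $R=\mu-N+1$. Every system has a random extension, with at most $N-1+qR$ columns and at most $qR$ virtual rows, that displays each light set $F$ with probability at least $c^{r(F)}$.*

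*Proof.* We use induction on $R$. If $R=0$, the only closed set is $M$. Deleting one column of $A$ gives a square nonsingular matrix, and (3) holds with $J$ equal to all columns.

Let $R>0$. Choose $W$ and $T$ by Lemmas 3 and 4.

*The reduced system.* Put $V'=(V\setminus W)\cup O$, and extend $f$ by the identity on $V'$. Discard $M[W]$. Keep every other measurement $e$, with scope $f(V_e)$ and row defined by $a'_ex'=a_e(x'\circ f)$. For each edge $t=uv$ of $T_O$, add a measurement $w_t$ of $x'_u-x'_v$.

Every new scope has at least two buses, because each kept measurement involves a bus outside $W$. The rows remain generic, because summing coordinates along $f$ maps the zero-sum vectors on $V_e$ onto those on $f(V_e)$. If $x'$ is annihilated by the new rows, then $x'\circ f$ is constant on $W$ and is annihilated by $A$. Hence, the reduced system is observable. Its redundancy is
$$R'=R-(|M[W]|-|W|+1)\le R-1.$$
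Given $T$, let $\hat A'$ be its random extension.

*The extension.* To the variables $\xi'$ of $\hat A'$, add a variable $y_t$ for each edge $t=uv$ of $T$. This variable represents $x_u-x_v$, with leaf edges oriented toward their centers. The rows of $\hat A$ are as follows.

- The virtual rows of $\hat A'$ are kept.
- Each $w_t$ becomes virtual, with value $\hat A'_{w_t}\xi'-y_t$.
- Each $e\in M\setminus M[W]$ has value $\hat A'_e\xi'+\sum_{u\in W\setminus O}a_{e,u}\,y_{uf(u)}$.
- Each $e\in M[W]$ has value $a_ex$, written in terms of the differences $y_t$. This uses only edges of the smallest subtree of $T$ that contains $V_e$.

Suppose that the virtual rows vanish. Then $\hat A'\xi'$ agrees with $A'x'$ on the reduced measurements, for some $x'$. Extend $x'$ to $x$ by $x_u=x'_{f(u)}+y_{uf(u)}$. Every $y_t$ is then the corresponding difference of $x$, and the rows in $M$ equal $Ax$.

If all rows vanish, then $y=0$, since $M[W]$ has rank $|W|-1$. It follows that $\hat A'\xi'=0$ and $\xi'=0$. Thus, $\hat A$ is an extension. Its number of columns is at most
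$$(|V'|-1)+q(R-1)+(|W|-1)\le N-1+qR,$$
and it has at most $q(R-1)+|O|-1\le qR$ virtual rows.

*Displaying a light set.* Suppose that $T$ fits $F$. Let $F$ have $p$ islands, of which $j$ meet $W$. Let $J_0$ be the set of edges of $T$ that join different islands. By (i), $|J_0|=j-1$. Put
$$\Delta=|F\cap M[W]|-|J_0|.$$
If $j=1$, then $\Delta\ge0$. If $j\ge2$, then $\Delta\ge1$, because $W$ is solid.

In the reduced system, consider
$$D=(F\setminus M[W])\cup\{w_t:t\in J_0\cap T_O\}.$$
Let $\ell=|J_0\setminus T_O|$. By (ii), the edge $uf(u)$ lies in $J_0$ exactly when $u$ is a trivial island, and every nontrivial island meets $V'$. So the islands divide $V'$ into $p-\ell$ nonempty parts. Again by (ii), each reduced measurement outside $D$ has its scope in one part. Equation (1) and Lemma 1(c) give
$$r'(D)\le|D|+1-(p-\ell)=|F|+1-p-\Delta=r(F)-\Delta.\tag{4}$$
In particular, the closure $F'$ of $D$ in the reduced system is light.

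We claim that $\Gamma(J_0)\subseteq F\cup D$. A column $uf(u)\in J_0$ meets only measurements that involve the trivial island $u$, and these lie in $F$. A column $t\in J_0\cap T_O$ meets only $w_t$ and members of $M[W]$ whose subtree contains $t$. By (i), the subtree of a member of $M[W]\setminus F$ stays inside one island, so it does not contain $t$. This proves the claim.

Now let $J'$ display $F'$ in $\hat A'$, and put $J=J'\cup J_0$. Then
$$\Gamma(J)\cup F\subseteq\Gamma'(J')\cup F'\cup(F\cap M[W]).$$
By (4),
$$|\Gamma(J)\cup F|-|J|\le r'(F')+\Delta\le r(F),$$
so $F$ is displayed.

Finally, note that $j$ does not depend on $T$. If $j=1$, every $T$ fits, and the success probability is at least $c^{r(F)}$ by induction. If $j\ge2$, Lemma 4 and (4) give probability at least $c\cdot c^{r(F)-1}$. ∎

**Theorem 2.** *For $k\ge2$, every system has a random sound matching test, with at most $q\mu$ left nodes and at most $q\mu$ virtual measurements, that flags each attack of size at most $k$ with probability at least $c^{k-1}$.*

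*Proof.* Use the test of Lemma 5. Suppose that $X$ is not an attack and that $\hat A\xi$ vanishes outside $X$. Its restriction to $M$ is a vector $Ax$ that vanishes on the observable set $M\setminus X$. Hence, $\hat A\xi=0$ and $\xi=0$. So the rows outside $X$ contain a nonzero maximal minor, which yields a matching. The test is therefore sound.

A superset of a flagged set is flagged, so it remains to consider a minimal attack $X$ with $|X|\le k$. Its footprint $F$ is displayed with probability at least $c^{k-1}$. In that event, (3) gives
$$|\Gamma(J)\setminus X|\le|\Gamma(J)\cup F|-|X|\le|J|-1,$$
and $X$ is flagged. ∎

## V. The Number of Tests

We now use Theorem 2 to solve two problems. All asymptotic statements are for fixed $k\ge2$.

### A. Tests Given by Spanning Trees

*Problem 1:* Determine $\tau_k(N)$, the least number such that every observable $N$-bus network has at most that many spanning trees whose tests together flag all attacks of size at most $k$.

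Two preliminary lemmas are needed. The first explains the exponent $\kappa=\lfloor k/2\rfloor$.

**Lemma 6.** *Consider a sound test with $n$ left nodes. The minimal attacks of size at most $k$ that it flags have at most $\sum_{i\le\kappa}\binom ni$ distinct footprints.*

*Proof.* Let $P$ be the matrix with rows indexed by right nodes, columns indexed by left nodes, and algebraically independent entries on the edges of the test. It has full column rank, since $\emptyset$ is not flagged. Define $r_P$ and $\mathrm{cl}_P$ from the relations among its rows. Then
$$r_P(Y)=|Y|-\dim\{\xi:P\xi\text{ vanishes outside }Y\},$$
and $Y\subseteq M$ is flagged exactly when $r_P(Y)<|Y|$.

Let $X$ be a flagged minimal attack. By soundness, no proper subset of $X$ is flagged. So $r_P(X)=|X|-1$, and the vectors $\xi$ with $P\xi$ vanishing outside $X$ form a line. For nonzero $\xi$ on this line, $P\xi$ has support exactly $X$.

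*Step 1: $\mathrm{cl}_P(X)$ determines the footprint.*

Let $a\in X$ and $e\in M\setminus\mathrm{cl}(X)$. The set $(X\setminus\{a\})\cup\{e\}$ is not an attack, so it is not flagged. Thus, $e\notin\mathrm{cl}_P(X)$. It follows that $\mathrm{cl}(X)=\mathrm{cl}(M\cap\mathrm{cl}_P(X))$.

It now suffices to find a set $K$ of at most $\kappa$ columns with $\mathrm{cl}_P(X)=\mathrm{cl}_P(\Gamma(K))$.

*Step 2: a tree on the support of $\xi$.*

Let $J$ be the support of $\xi$, and put $Z=\Gamma(J)\setminus X$. Every nonempty $Z'\subseteq Z$ has more than $|Z'|$ neighbors in $J$. Indeed, by Hall's theorem, a minimal counterexample would be perfectly matched to its neighbors in $J$. The resulting square submatrix would be nonsingular, which would force $\xi$ to vanish on those neighbors.

Thus, $P[Z,J]$ has full row rank. Its kernel is a line, so $|Z|=|J|-1$. Match $Z$ into $J$, and grow a tree from the unmatched column. While the set $U$ of unreached columns is nonempty, one of the rows matched to $U$ has a neighbor in $J\setminus U$. Use that row as an edge from this neighbor to its matched column. In the end, $Z$ is the edge set of a spanning tree on $J$, and each row joins two of its own neighbors.

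*Step 3: the choice of $K$.*

Place a token for each $a\in X$ on one of its neighbors in $J$, and root the tree. Repeatedly take a deepest node whose remaining subtree holds at least two tokens, add it to $K$, and discard that subtree. Then $|K|\le\kappa$, and every component of the tree minus $K$ holds at most one token.

Each member of $Y=\Gamma(J)\setminus\Gamma(K)$ is an edge or a token of such a component. Root each component at its token, if it has one. Matching tokens to roots and edges to their lower ends matches $Y$ into $J$. Hence, $P[Y,J]$ has full row rank.

For each $e\in Y$, some combination of the columns in $J$ is therefore nonzero at $e$ and zero outside $\Gamma(K)\cup\{e\}$. A relation that vanishes on $\Gamma(K)$ must then vanish at $e$. Consequently,
$$X\subseteq\Gamma(J)\subseteq\mathrm{cl}_P(\Gamma(K)).$$
Conversely, $r_P(\Gamma(J))\le|\Gamma(J)|-|J|=|X|-1=r_P(X)$. So $\Gamma(K)\subseteq\Gamma(J)\subseteq\mathrm{cl}_P(X)$, and the two closures coincide. ∎

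**Lemma 7.** *Every system has a subsystem with at most $(k+2)N$ measurements that has the same minimal attacks of size at most $k$, with the same footprints.*

*Proof.* Successively remove $k+2$ maximal independent sets of rows, and let $M_0$ be their union. Each of these sets spans the rows outside $M_0$. Any $Y$ with $|Y|\le k+1$ misses one of them, so $M_0\setminus Y$ and $M\setminus Y$ have the same row space. These row spaces determine the attacks of size at most $k$ and their closures. ∎

**Theorem 3.** *In every system with $N$ buses, the number of footprints of minimal attacks of size at most $k$ is at most*
$$c^{-(k-1)}\sum_{i\le\kappa}\binom{q(k+2)N}{i}=O(N^{\lfloor k/2\rfloor}).$$

*Proof.* Pass to the subsystem of Lemma 7, and choose one minimal attack for each footprint. By Theorem 2 and averaging, some sound test with at most $q(k+2)N$ left nodes flags at least a fraction $c^{k-1}$ of them. Apply Lemma 6. ∎

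The solution to Problem 1 follows. Its lower bound also shows that the exponent in Theorem 3 is optimal.

**Theorem 4.** *For fixed $k\ge2$, $\tau_k(N)=\Theta(N^{\lfloor k/2\rfloor})$. The lower bound holds for networks whose flow measurements form a spanning tree and which have at most $k$ injection measurements.*

*Proof.* For each footprint $F=\mathrm{cl}(X)$, pick $a\in X$ and a tree whose assigned set $B$ avoids $X\setminus\{a\}$. Then $|F\setminus B|=|X|-1$. By Theorem 1, this tree flags every minimal attack with footprint $F$. Theorem 3 gives the upper bound.

For the lower bound, take a bus $o$, hub buses $g_1,\dots,g_{\kappa-1}$ and $h_1,\dots,h_{\kappa+1}$, and buses $u_i,v_i$ for $1\le i\le n$.

- The lines $og_j$, $oh_j$, $ou_i$, and $u_iv_i$ carry flow measurements.
- All lines $g_ju_i$ and $h_jv_i$ are present and unmeasured.
- The injection at each of the $2\kappa$ hubs is measured.

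Here, $N=2n+2\kappa+1$. One pendant bus with a measured line accommodates even $N$. Every tree leaves exactly $2\kappa$ measurements unassigned.

For a set $I$ of $\kappa$ indices, let $X_I$ consist of the flows on $ou_i$ and $u_iv_i$ for $i\in I$. After its removal, the $\kappa$ buses $u_i$ with $i\in I$ appear in only $\kappa-1$ measurements. Hence, $X_I$ is an attack of size $2\kappa\le k$.

This attack is minimal. Suppose that one of the flows at $u_{i_0}$ is restored. Use the $h$-injections to attach all $v_i$ with $i\in I$, and the $g$-injections to attach all $u_i$ with $i\in I\setminus\{i_0\}$. The restored flow attaches $u_{i_0}$.

Next, let $i'\notin I$, and remove the flow on $ou_{i'}$ together with $X_I$. The $h$-injections attach all $v_i$ with $i\in I\cup\{i'\}$, and $u_{i'}$ is attached through $v_{i'}$. The $g$-injections attach all but one of the remaining buses. The row rank is thus still $N-2$, so the flow on $ou_{i'}$ is not in $\mathrm{cl}(X_I)$. The sets $X_I$ therefore have distinct footprints.

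By Theorem 1, a tree flags $X_I$ only if its footprint is the closure of $2\kappa-1$ of the $2\kappa$ unassigned measurements. One tree thus flags at most $2\kappa$ of these attacks. At least $\binom n\kappa/(2\kappa)$ trees are needed. ∎

In particular, two injection meters can already force linearly many trees, even for attacks on two measurements.

### B. General Matching Tests

*Problem 2:* How many sound tests are needed if they do not have to come from spanning trees?

For $k\ge4$, the answer depends sharply on whether virtual measurements are allowed.

**Theorem 5.** *Fix $k\ge2$.*

(a) *Every system has $O(\log N)$ sound tests with virtual measurements, each with $O(\mu)$ nodes, such that a set of at most $k$ measurements is an attack if and only if one of the tests flags it.*

(b) *There are planar networks with flow measurements only in which $\Omega(N^{\lfloor k/2\rfloor-1})$ sound tests without virtual measurements are needed to flag all attacks of size at most $k$.*

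*Proof.* (a) By Lemma 7, there are at most $((k+2)N)^k$ minimal attacks of size at most $k$. Draw $L$ independent tests from Theorem 2. The expected number of these attacks missed by all the tests is at most
$$((k+2)N)^k\exp(-c^{k-1}L).$$
This is below one for some $L=O(\log N)$.

(b) Join two buses by $\kappa$ internally disjoint paths of nearly equal length, and measure the flow at both ends of every line. Removing both measurements of one line on each path gives $\Omega(N^\kappa)$ minimal attacks $X$ of size $2\kappa$. Each satisfies $\mathrm{cl}(X)=X$, because the surviving measurements form two-element circuits.

Consider a sound test without virtual measurements. It has at most $N-1$ left nodes, since they can be matched into the assigned set of a tree. Suppose that $J$ satisfies (2) for one of these attacks $X$. The set $\Gamma(J)$ contains a subset of size $r(\Gamma(J))$ that is not an attack. Applying soundness to that subset gives
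$$r(\Gamma(J))\le|\Gamma(J)|-|J|<|\Gamma(J)\cap X|.$$
Thus, $\Gamma(J)\cap X$ is an attack, so $X\subseteq\Gamma(J)$ and $r(\Gamma(J))=r(X)$. Since $X$ is closed, $\Gamma(J)=X$. The first inequality then forces $|J|=1$.

Hence, $X$ is the neighborhood of a single left node, and each test flags at most $N-1$ of these attacks. ∎

## VI. Conclusion and Future Outlook

In this paper, we have shown that exposing all observability attacks of size at most $k$ by the fundamental critical sets of spanning trees takes $\Theta(N^{\lfloor k/2\rfloor})$ trees in the worst case, for fixed $k\ge2$. We have also shown that virtual measurements reduce the number of bipartite graphs to $O(\log N)$. Both upper bounds rest on one random test that raises no false alarm and exposes each small attack with constant probability.

These results are structural. A single candidate attack can already be checked by a rank computation, and our constants are doubly exponential in $k^2$. The results also concern topological observability, so they do not cover additional attacks created by special line parameters.

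Several questions remain. The dependence on $k$ can probably be improved. We do not know whether the logarithm in Theorem 5(a) is necessary, or whether the exponent in Theorem 5(b) is optimal. It would also be useful to determine the number of trees for planar networks of bounded degree, since the lower bound in Theorem 4 uses buses of large degree.
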